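# A sum rule and replica symmetry for weighted Nash equilibria of competitive Gaussian games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M\times N$ bimatrix games with Gaussian payoffs in which the payoffs of the two players have a fixed correlation $\kappa\in(-1,0)$. The aspect ratio is bounded, and rows and columns may be correlated through well-conditioned correlation matrices. Give each Nash equilibrium the weight $|\kappa|^k$, where $k$ is the number of strategies a player uses. We prove that with high probability the weights sum to $e^{o(N)}$. We also prove that the weighted equilibria with $k$ of order $N$ are replica symmetric: two of them with the same normalized payoffs have asymptotically deterministic overlaps. For square games with independent sites we obtain the exact typical entropy, payoff and overlaps at one explicit support size. For these games the entropy of all equilibria is $(1+\kappa)/2+O((1+\kappa)^2)$ near the zero-sum point.

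---

Situations of conflict are often idealized as zero-sum games. A generic zero-sum game has exactly one Nash equilibrium (NE), so in this case the theory makes a prediction. Interests are rarely opposed exactly, however. One would like to know how fast uniqueness is lost away from the zero-sum case, how the new equilibria are arranged, and which of the answers survive when some strategies resemble others.

The standard setting is a bimatrix game, in which player $X$ has $M$ pure strategies and payoffs $a_{ij}$, and player $Y$ has $N$ pure strategies and payoffs $b_{ij}$. Mixed strategies $x,y$ form a NE if they use only rows and columns which attain the maxima

$$\nu^x=\max_i\sum_j a_{ij}y_j,\qquad \nu^y=\max_j\sum_i x_ib_{ij}. \tag{1}$$

In a generic game each NE is determined by the supports $S,T$ of $x,y$, and these have a common size $k$ [1].

For large random games these questions have been studied by statistical mechanics. Berg and Engel [2] treated zero-sum games, including ensembles with correlated entries. Berg and Weigt [3] computed the average number of NE when the payoffs of the players have correlation $\kappa$, and McLennan and Berg [4] established its growth rate for $\kappa=0$. Recent rigorous results on typical zero-sum games are given in [5].

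Averages can be dominated by rare games, and in [6] Berg calculated the typical number of NE with the replica method. He predicted exponentially many NE for every $\kappa>-1$. The calculation assumes replica symmetry, meaning that almost all pairs of NE have the same overlap. He checked the local stability of this assumption at $\kappa=0$, suggested that correlations between different sites of the matrices might break it, and proposed such ensembles and rectangular games for further study. For the related Lotka–Volterra equations, Ros et al. [7] found with replicas that the typical and average numbers of equilibria agree at the diversity selected by the cavity method. The critical support size found below is a counterpart of that point.

In this paper we treat Gaussian games with $-1<\kappa<0$ rigorously, allowing rectangular shapes and well-conditioned row and column correlations. We find that the equilibria obey a sum rule whose form depends on neither the shape nor these correlations. For the equilibria of extensive support, weighted as in the sum rule, we prove replica symmetry at fixed normalized payoffs.

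The proofs use planting [8], a second moment combined with concentration [9], and a row-by-row argument of the kind developed for perceptrons [10]. Two further devices remove the need to maximize any rate function. We plant the equilibrium using the zero-sum part of the game, and we compare pairs of equilibria with Gaussian projections through a triangular change of variables.

Section I defines the ensemble and section II states the results. Sections III and IV prove the sum rule and replica symmetry. Section V evaluates them for independent sites, and a summary follows. Three technical lemmas are proved in the appendices.

## I. The ensemble of payoff matrices

The payoffs are centered and jointly Gaussian, with

$$\mathbb E\,a_{ij}a_{i'j'}=\mathbb E\,b_{ij}b_{i'j'}=\frac{C_{ii'}D_{jj'}}N,\qquad \mathbb E\,a_{ij}b_{i'j'}=\kappa\,\frac{C_{ii'}D_{jj'}}N. \tag{2}$$

The following assumptions hold throughout.

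- The numbers $\kappa\in(-1,0)$ and $L\ge1$ are fixed, and $1/L\le M/N\le L$.
- The matrices $C,D$ have unit diagonal and all their eigenvalues lie in $[1/L,L]$.

An example is $C_{ii'}=r^{|i-i'|}$ with fixed $|r|<1$. The ensemble of [6] is $M=N$, $C=D=I$, and we refer to it as *independent sites*.

Put $\theta=|\kappa|$, $\sigma=\sqrt{1-\theta}$, $P=C^{1/2}$ and $Q=D^{1/2}$. The payoff matrices can be written as $PGQ/\sqrt N$ and $PG'Q/\sqrt N$, where

$$G=\sqrt\theta\,\Gamma+\sigma\,\Xi,\qquad G'=-\sqrt\theta\,\Gamma+\sigma\,\Xi', \tag{3}$$

and $\Gamma,\Xi,\Xi'$ have independent standard Gaussian entries. The matrix $\Gamma$ is the zero-sum part of the game.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The letter $c$ denotes positive constants. These constants, and those in $O(\cdot)$, may depend on $\kappa$, $L$ and other fixed parameters. The standard Gaussian density in any dimension is $\gamma$, and $|\cdot|$ is the Euclidean or Frobenius norm.

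## II. The weighted number of Nash equilibria and their overlaps

Let

$$Z=\sum_{\rm NE}|\kappa|^{k},$$

and let $Z_0$ be the same sum restricted to $k\ge c_0N$. Here $c_0>0$ is any sufficiently small constant, depending on $\kappa$ and $L$.

**Theorem 1 (sum rule).** *With high probability,*

$$e^{-2N^{9/10}}\le Z_0\le Z\le N^{O(1)}.$$

Thus a typical game has at most $|\kappa|^{-k}N^{O(1)}$ equilibria of each support size $k$. For some $k$ of order $N$ it has $|\kappa|^{-k}e^{o(N)}$ of them.

To describe their arrangement, define the normalized payoffs of a NE by

$$u=\frac{\sqrt N\,\nu^x}{|Qy|},\qquad v=\frac{\sqrt N\,\nu^y}{|Px|}.$$

The overlaps of two NE are

$$\rho^x=\frac{Px_1\cdot Px_2}{|Px_1||Px_2|},\qquad \rho^y=\frac{Qy_1\cdot Qy_2}{|Qy_1||Qy_2|}.$$

Let $\Pi$ be the nearest-point projection onto the cone $P\mathbb R_+^M$, and let $e=P^{-1}\mathbf 1$. For standard Gaussian vectors $g,g'$ with correlation $\rho$, set

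$$F^x_u(\rho)=\frac{\mathbb E\,[\Pi(g-ue)\cdot\Pi(g'-ue)]}{\mathbb E\,|\Pi(g-ue)|^2}. \tag{4}$$

Define $F^y_v$ in the same way from $Q$.

**Theorem 2 (replica symmetry).** *Draw two NE independently from those with $k\ge c_0N$, with probabilities $|\kappa|^k/Z_0$. For every $\varepsilon>0$ there are $\varepsilon',c>0$ such that, w.h.p. over the game, the following holds with probability at least $1-e^{-cN}$ over the draw. If $|u_1-u_2|+|v_1-v_2|\le\varepsilon'$, then the equations*

$$\rho^x=F^x_{u_1}(\rho^y),\qquad \rho^y=F^y_{v_1}(\rho^x) \tag{5}$$

*have exactly one solution in $(-1,1)^2$, and the overlaps of the two NE lie within $\varepsilon$ of it.*

The normalized payoffs of these NE are bounded, as shown in section III A. The condition on them therefore has probability bounded away from zero.

For independent sites everything is explicit. For a standard normal variable $g$ let $H(u)=\mathbb P(g>u)$ and $H_n(u)=\mathbb E(g-u)_+^n$. As in [6], normalize mixed strategies to sum to $N$ and put $q_1=|x|^2/N$, $q_0=x_1\cdot x_2/N$ and $w=|S_1\cap S_2|/N$.

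**Theorem 3 (independent sites).** *Let $M=N$ and $C=D=I$. Let $u_*>0$ be the unique solution of*

$$H_2(u_*)=|\kappa|\,H(u_*), \tag{6}$$

*and put $p=H(u_*)$. Call a NE critical if $|k/N-p|\le1/\ln N$.*

*(a) W.h.p. the number of critical NE is $|\kappa|^{-pN+o(N)}$.*

*(b) For two independent uniformly chosen critical NE, the following limits hold in probability:*

$$q_1\to q_*:=\frac{H_2(u_*)}{H_1(u_*)^2},\qquad \nu^x,\nu^y\to u_*\sqrt{q_*},\qquad q_0\to\rho q_*,\qquad w\to\mathbb P(g>u_*,\,g'>u_*).$$

*Here $g,g'$ are standard normal with correlation $\rho$, and $\rho$ is the unique solution in $(0,1)$ of $\mathbb E[(g-u_*)_+(g'-u_*)_+]=\rho H_2(u_*)$.*

*(c) There is an absolute constant $K$ such that w.h.p. the total number $\mathcal N$ of NE satisfies*

$$\Big|\frac1N\ln\mathcal N-\frac{1+\kappa}2\Big|\le K(1+\kappa)^2.$$

## III. Calculation of the typical weighted number

### A. The first moment

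From now on rescale $x,y$ so that $\xi=Px$ and $\eta=Qy$ are unit vectors. A *state* is a quadruple $\omega=(\xi,U,\eta,V)$ in which $x\ge0$ is supported on the largest coordinates of $PU$, and $y\ge0$ on those of $QV$. Call the two maxima $u$ and $v$. The NE are the states which solve

$$U=G\eta,\qquad V=G'^{\top}\xi, \tag{7}$$

and then $u,v$ are the normalized payoffs.

Fix supports $S,T$. Put $E=P\mathbb R^S$ and $E_0=E\cap e^\perp$, and define $E',E_0'$ likewise for $Y$. Apart from a set of lower dimension, $\xi$ ranges over an open subset of the unit sphere of $E$, and $U$ over an open subset of $E_0^\perp$. The states therefore form a manifold of dimension $M+N$. Let $d\omega$ be the product of the spherical and Lebesgue measures.

The Jacobian of (7) vanishes unless $|S|=|T|=k$. In that case it is

$$J=\big|\det G[E_0,\,E'\cap\eta^\perp]\big|\;\big|\det G'[E\cap\xi^\perp,\,E_0']\big|, \tag{8}$$

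where brackets denote $(k-1)\times(k-1)$ compressions in orthonormal bases. Let $J_0$ be the same expression with $G$ and $-G'$ replaced by $\sqrt\theta\,\Gamma$.

Write $\varrho(\omega)$ for the density of $(G\eta,G'^\top\xi)$ at $(U,V)$, and $\mathbb E[\,\cdot\mid\omega]$ for conditioning on (7). The Kac–Rice formula [11] reads

$$\mathbb E\sum_{\rm NE}\phi=\int\mathbb E[J\phi\mid\omega]\,\varrho(\omega)\,d\omega, \tag{9}$$

where the integral includes the sum over supports. Since (7) is linear in the disorder, (9) is the coarea formula for the two projections of the set of pairs (disorder, solution). It therefore holds for every measurable $\phi\ge0$ of state and disorder. It also holds conditionally on $\Gamma$, and for pairs of solutions with $|\rho^x|,|\rho^y|<1$.

Put $b=10\sqrt L$ and call a state *bounded* if $|U|,|V|\le b\sqrt N$. Let $\mathcal E$ be the event that $\Gamma,\Xi,\Xi'$ have operator norms at most $b\sqrt N/2$. It has probability at least $1-e^{-cN}$, and on it all NE are bounded. A bounded state with $k\ge c_0N$ has $|u|,|v|\le b\sqrt{L/c_0}$.

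For bounded states and each fixed $r>-1/2$,

$$\mathbb E[J^r\mid\omega]+\mathbb E[(\theta^{1-k}J_0)^r\mid\omega]\le N^{O(1)}\,\big((k-1)!\big)^r. \tag{10}$$

To see this, let $k\ge2$ and choose a basis of $E_0$ with all vectors but one orthogonal to $\xi$. After conditioning, all rows but one of the first matrix in (8) are still independent standard Gaussians. The remaining row is independent of them, has mean of norm at most $b\sqrt N$, and has covariance between $(1-\theta)I$ and $I$.

The absolute determinant is thus $|Y|\prod_{j=2}^{k-1}\chi_j$, with independent chi variables. Given these, $Y$ is a mixture of normal variables with mean $O(\sqrt N)$ and variance in $[1-\theta,1]$. The other three determinants have the same form. Now (10) follows from $\mathbb E\chi_j^{2r}=j^r(1+O(1/j))$ and the Cauchy–Schwarz inequality.

On bounded states with $|S|=|T|=k$ define the measure

$$\Lambda(d\omega)=\theta^{k-1}(k-1)!\,\varrho(\omega)\,d\omega.$$

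By (9) and (10), for any set $\mathcal A$ of bounded states,

$$\mathbb E\sum_{{\rm NE}\in\mathcal A}\theta^k\le N^{O(1)}\Lambda(\mathcal A). \tag{11}$$

The vectors $G\eta$ and $G'^\top\xi$ are standard Gaussian. They are independent except for their components along $\xi$ and $\eta$, which have correlation $-\theta$. With $s=\xi\cdot U$ and $s'=\eta\cdot V$ this gives

$$\varrho=\frac{\gamma(U)\gamma(V)}{\sqrt{1-\theta^2}}\,e^{-\Delta(s,s')},\qquad \Delta(s,s')=\frac{\theta(s+s')^2}{4(1-\theta)}-\frac{\theta(s-s')^2}{4(1+\theta)}.$$

For real $\alpha,\alpha'$ introduce

$$g=U+\alpha\xi,\qquad h=V+\alpha'\eta,\qquad d=\xi\cdot g-\alpha'/\theta,\qquad d'=\eta\cdot h-\alpha/\theta.$$

Completing the square yields the identity

$$\varrho=\frac{\gamma(g)\gamma(h)}{\sqrt{1-\theta^2}}\,\exp\{\alpha\alpha'/\theta-\Delta(d,d')\}. \tag{12}$$

Like the variable $\tilde x$ of [6], the vector $g$ encodes a strategy together with its payoff vector. For $\alpha>0$ the map $(\xi,U)\mapsto g$ is a bijection onto $\mathbb R^M$. Indeed, the definition of a state says that $U-ue$ lies in the polar cone of $P\mathbb R_+^M$ and is orthogonal to $\xi$. By Moreau's decomposition this means

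$$\alpha\xi=\Pi(g-ue). \tag{13}$$

Exactly one $u$ gives the right side the norm $\alpha$. The reason is that this norm is the positive part of $\max_\xi\xi\cdot(g-ue)$, and $\xi\cdot e=\|x\|_1\ge1$.

The Jacobian of this map is $\alpha^{k-1}$ times the cosine of the angle between the hyperplanes $E\cap\xi^\perp$ and $E_0$ of $E$. The cosine is at least $\xi\cdot e/|e|\ge(LM)^{-1/2}$.

**Lemma 1.** *For every set $\mathcal A$ of bounded states,*

$$\Lambda(\mathcal A)\le N^{O(1)}\sup_{\alpha,\alpha'>0}\mathbb E\Big[e^{-\theta(d^2+d'^2)/2};\ \omega\in\mathcal A,\ \alpha\alpha'=\theta k,\ |d-d'|\le1\Big].$$

*Here $g,h$ are independent standard Gaussian vectors and $\omega$ is the state they encode.*

*Proof.* Sort the states into polynomially many classes according to $k$ and the integer nearest to $s-s'$. We have

$$d-d'=s-s'+(1+1/\theta)(\alpha-\alpha').$$

In each class we can therefore fix $\alpha,\alpha'>0$ with $\alpha\alpha'=\theta k$ and $|d-d'|\le1$. Then $\Delta(d,d')\ge\theta(d^2+d'^2)/2-1$. Apply (12) and change variables to $g,h$. Apart from the cosines, the factor which remains is

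$$\theta^{k-1}(k-1)!\;e^k\,(\theta k)^{-(k-1)}=\frac{k!\,e^k}{k^k}\le e\sqrt k.\qquad\square$$

In particular $\Lambda$ has total mass $N^{O(1)}$. Together with (11) and Markov's inequality this proves the upper bound in Theorem 1.

We also need to know that the weight cannot concentrate in a small region. To each strategy attach a *margin*. For row $i$ it is $\sqrt N x_i$ if $i\in S$, and $u-(PU)_i$ otherwise. Columns are treated likewise. Call a bounded state *regular* if $|S|=|T|\ge c_0N$ and at most $\varepsilon_0N$ of its margins are below $\tau$.

**Lemma 2.** *There are constants $\varepsilon_0\in(0,c_0/2)$ and $\tau,\delta\in(0,1)$ with the following properties.*

*(i) The bounded states with $k\ge c_0N$ which are not regular have $\Lambda$-mass at most $e^{-N}$.*

*(ii) Almost surely on $\mathcal E$, for every ball of radius $\delta$, the regular NE with $\xi$ in that ball satisfy $\sum\theta^k\le\theta^{c_0N/2}$. The same holds for $\eta$.*

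The proof is in appendix A. Call two states *separated* if $|\xi_1-\xi_2|\ge\delta$ and $|\eta_1-\eta_2|\ge\delta$. Positivity of the strategies gives $|\xi_1+\xi_2|^2\ge2/L^2$, and likewise for $\eta$. So the overlaps of separated states lie in a fixed compact subset of $(-1,1)$.

### B. Planting an equilibrium with the zero-sum part

Fix $\Gamma$ and replace the remaining disorder by external fields $f\in\mathbb R^M$ and $f'\in\mathbb R^N$:

$$U=\sqrt\theta\,\Gamma\eta+\sigma f,\qquad V=-\sqrt\theta\,\Gamma^\top\xi+\sigma f'. \tag{14}$$

For all fields there is a state solving (14). This follows from Kakutani's theorem for the best responses, since $\xi,\eta$ are continuous functions on the two simplices. Choose one solution, measurably in $(\Gamma,f,f')$, and call the states so chosen *selected*.

**Lemma 3.** *Let $c_0$ be small enough and let $f,f'$ be independent standard Gaussian vectors. W.h.p. every solution of (14) has $\max(|S|,|T|)\ge c_0N$.*

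The proof is in appendix B.

The *planted law* is defined in three steps. Draw $\Gamma$ and standard Gaussian $f,f'$. Let $\omega$ be the selected solution. Then draw $\Xi,\Xi'$ conditioned on

$$\Xi\eta=f,\qquad \Xi'^\top\xi=f'.$$

The state $\omega$ is a NE of the resulting game.

By (14), the fields are a function of the state, with Jacobian $\sigma^{-(M+N)}J_0$. This function maps the selected states bijectively onto $\mathbb R^{M+N}$. The lower-dimensional pieces and the pieces with $|S|\ne|T|$ have null image. Moreover $J>0$ almost surely under the conditioning, because the parts of $\Xi,\Xi'$ which enter (8) are not conditioned. Formula (9), applied given $\Gamma$, therefore shows that

$$\mathbb E\Big[\sum_{\text{selected NE}}\lambda\,\phi\ \Big|\ \Gamma\Big]=\mathbb E_{\rm planted}[\phi\mid\Gamma],\qquad \lambda:=J_0/J. \tag{15}$$

Let $W$ be the sum of $\lambda$ over the selected regular NE whose fields have all coordinates at most $\ln N$ in absolute value. Let $W_1$ be the part of this sum with

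$$\lambda\le\theta^ke^{N^{9/10}},$$

and set $W_1=0$ outside $\mathcal E$. Then

$$Z_0\ge e^{-N^{9/10}}W_1. \tag{16}$$

Under the planted law $\mathcal E$ still has probability at least $1-e^{-cN}$, since $\Xi$ is $f\eta^\top$ plus a projected Gaussian matrix, and similarly for $\Xi'$. By (9), (10) and (15), the planted probability of a set $\mathcal A$ of bounded states is at most $N^{O(1)}\Lambda(\mathcal A)$. Lemmas 2(i) and 3 now give $\mathbb EW\to1$. Note also that $\mathbb E[W\mid\Gamma]\le1$.

To control the truncation of $\lambda$, use (10) and Cauchy–Schwarz:

$$\mathbb E[J_0;\ \lambda>\theta^ke^t\mid\omega]\le(\theta^ke^t)^{-1/8}\,\mathbb E[J_0^{9/8}J^{-1/8}\mid\omega]\le N^{O(1)}e^{-t/8}\,\theta^{k-1}(k-1)!.$$

Take $t=N^{9/10}$ and integrate. By Markov's inequality, w.h.p. $\Gamma$ satisfies

$$\mathbb E[W_1\mid\Gamma]\ge\tfrac12,\qquad \mathbb E[W-W_1\mid\Gamma]\le e^{-N^{9/10}/10}. \tag{17}$$

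Fix such a $\Gamma$ for the rest of section III.

We next bound the second moment. By Lemma 2(ii), the pairs which are not separated contribute at most $W_1$ to $W_1^2$. For separated pairs use the two-point version of (9). The factors $J$ cancel against the denominators of $\lambda$, and the factors $J_0$ turn the integral over states into one over fields. The expected contribution is at most

$$\int\gamma_{\rho^y}(f_1,f_2)\,\gamma_{\rho^x}(f_1',f_2')\;df_1\,df_2\,df_1'\,df_2'.$$

Here $\gamma_\rho$ is the density of two standard Gaussian vectors with correlation $\rho$. The integral runs over fields with coordinates bounded by $\ln N$ whose selected states are separated, and $\rho^x,\rho^y$ are the overlaps of those states.

We need no information on how the overlaps depend on the fields. Rounding them to multiples of $N^{-2}$ changes the integrand by a bounded factor. For each of the $O(N^4)$ rounded values the integrand is a probability density. Hence $\mathbb EW_1^2=O(N^4)$, and the Paley–Zygmund inequality gives

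$$\mathbb P(W\ge1/4)\ge cN^{-4}. \tag{18}$$

### C. From the second moment to the typical game

The next lemma shows that a single row of the disorder is unlikely to destroy much of $W$.

**Lemma 4.** *Let $(\eta,t)$ be random, with $\eta$ a unit vector in $\mathbb R^N$ or $\mathbb R^M$ and $|t|\le\ln N$. Given this pair, let $X$ be a standard Gaussian vector conditioned on $X\cdot\eta=t$. Suppose that the joint law has the form $\gamma(X)\,dX\,m_X(d\eta,dt)$ with finite measures $m_X$. Suppose also that there are measures $m'_X\le m_X$ such that*

- *$m'_X$ gives mass at most $e^{-\sqrt N}$ to the $\eta$ in any ball of radius $\delta$, and*
- *the Gaussian average of the total mass of $m'_X$ is at least $1-e^{-\sqrt N}$.*

*Then for standard Gaussian $X$ the total mass of $m_X$ is at least $e^{-N^{1/4}}$, except with probability $O(N^{-r})$ for every fixed $r$. The bound is uniform in the law of $(\eta,t)$.*

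The proof is in appendix C.

Let $X_1,\dots,X_{M+N}$ be the rows of $\Xi$ and the columns of $\Xi'$, and let $\mathbb E_i$ average over $X_i$. Put

$$\zeta=e^{-N^{5/6}},\qquad Y=\ln(W+\zeta),\qquad Y_i=\ln(\mathbb E_iW+\zeta).$$

We claim that $\|Y-Y_i\|_{L^r}=O(N^{1/4})$ for every fixed $r$, uniformly in $i$. Markov's inequality gives $\mathbb P(Y-Y_i>t)\le e^{-t}$. If $\mathbb E_iW\le\zeta$, then $Y_i-Y\le\ln2$.

Suppose instead that $\mathbb E_iW>\zeta$, and say that $X_i$ is a row of $\Xi$. By (17) we may assume $\mathbb E_i(W-W_1)\le e^{-N^{9/10}/20}$, at the cost of an event of superpolynomially small probability.

Under the planted law the vectors $X_j$ are independent given $\omega$, and $X_i$ is conditioned on $X_i\cdot\eta=f_i$. Condition this law on the other vectors, and on $\omega$ being counted in $W$. By (15) we obtain the situation of Lemma 4, with

$$m_{X_i}=\frac1{\mathbb E_iW}\sum\lambda\;\delta_{(\eta,f_i)},$$

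where the sum runs over the terms of $W$. For $m'$ keep only the terms of $W_1$. Its two required properties follow from Lemma 2(ii) and from the assumed bound on $\mathbb E_i(W-W_1)$.

Hence $Y_i-Y\le N^{1/4}$ outside an event of superpolynomially small probability. On that event use $Y_i-Y\le\ln(1+\mathbb E_iW/\zeta)$. All moments of the right side are polynomially bounded, since $\mathbb EW\le1$. This proves the claim.

The differences of the Doob martingale of $Y$ have $L^r$ norm at most $2\|Y-Y_i\|_{L^r}$. Burkholder's inequality therefore gives $\|Y-\mathbb EY\|_{L^r}=O(N^{3/4})$. With $r=100$,

$$\mathbb P(|Y-\mathbb EY|>N^{4/5})=O(N^{-5}).$$

Comparison with (18) forces $\mathbb EY\ge-N^{4/5}-2$. So w.h.p. $W\ge e^{-3N^{4/5}}$, and by (17) w.h.p. $W_1\ge e^{-4N^{4/5}}$. Inequality (16) completes the proof of Theorem 1. $\square$

## IV. The overlap between two equilibria

We now prove Theorem 2. By Theorem 1 it suffices to show that w.h.p. the pairs violating its conclusion satisfy $\sum\theta^{k_1+k_2}\le e^{-cN}$. Lemma 2, (11) and the upper bound on $Z$ dispose of all pairs except the separated pairs of regular NE.

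### A. The triangular change of variables

Collect the two states in two-column matrices $\boldsymbol\xi,\mathbf U,\boldsymbol\eta,\mathbf V$. Their Gram matrices $R_x=\boldsymbol\xi^\top\boldsymbol\xi$ and $R_y=\boldsymbol\eta^\top\boldsymbol\eta$ are uniformly positive definite.

Condition on both states being NE. In suitable bases, each matrix in (8) is then a standard Gaussian block bordered by at most two rows and two columns. The border entries have polynomially bounded moments. Expansion along the border gives polynomially many terms, each a product of at most four border entries and a Gaussian minor. By Hölder's inequality, the conditional mean of $J_1J_2$ is at most $N^{O(1)}(k_1-1)!\,(k_2-1)!$.

Now put

$$\mathbf g=\mathbf U+\boldsymbol\xi\Theta,\qquad \mathbf h=\mathbf V+\boldsymbol\eta\Theta',\qquad \Theta=\begin{pmatrix}\alpha_1&\beta\\0&\alpha_2\end{pmatrix},\qquad \Theta'=\begin{pmatrix}\alpha_1'&\beta'\\0&\alpha_2'\end{pmatrix},$$

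with positive diagonal entries satisfying $\alpha_l\alpha_l'=\theta k_l$. Define

$$\mathbf d=\boldsymbol\xi^\top\mathbf g-\Theta'^\top R_y/\theta,\qquad \mathbf d'=\mathbf h^\top\boldsymbol\eta-R_x\Theta/\theta. \tag{19}$$

In the orthonormal frames $\boldsymbol\xi R_x^{-1/2}$ and $\boldsymbol\eta R_y^{-1/2}$, the matrices $\mathbf U$ and $\mathbf V$ are coupled through four independent pairs of components. Apply (12) to each pair. The joint density of $(\mathbf U,\mathbf V)$ becomes

$$\frac{\gamma_{\rho^y}(\mathbf g)\,\gamma_{\rho^x}(\mathbf h)}{(1-\theta^2)^2}\exp\Big\{\frac{\operatorname{tr}\Theta\Theta'}\theta-\sum\Delta\big(R_x^{-1/2}\mathbf dR_y^{-1/2},\,R_x^{-1/2}\mathbf d'R_y^{-1/2}\big)\Big\},$$

where the sum is over the four entries. Triangularity gives $\operatorname{tr}\Theta\Theta'/\theta=k_1+k_2$. It also makes the change of variables a bijection whose Jacobian is the product of those for the two single states.

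We choose the four free parameters so that $\mathbf d=\mathbf d'$, that is,

$$R_x\Theta-\Theta'^\top R_y=\frac\theta{1+\theta}\,(\mathbf V^\top\boldsymbol\eta-\boldsymbol\xi^\top\mathbf U).$$

This can be solved entry by entry.

- The $(1,1)$ entry fixes $\alpha_1-\alpha_1'$, and hence $\alpha_1,\alpha_1'$.
- The off-diagonal entries then fix $\beta+\rho^x\alpha_2$ and $\beta'+\rho^y\alpha_2'$.
- The $(2,2)$ entry fixes $(1-(\rho^x)^2)\alpha_2-(1-(\rho^y)^2)\alpha_2'$, and hence $\alpha_2,\alpha_2'$.

All the $\alpha$'s are of order $\sqrt N$, and $\beta,\beta'=O(\sqrt N)$.

Round $\alpha_1,\alpha_2,\beta,\beta'$ and the overlaps to multiples of $N^{-2}$, keeping $\alpha_l\alpha'_l=\theta k_l$. Exactly as in Lemma 1, any set $\mathcal A$ of separated regular pairs satisfies

$$\mathbb E\sum_{\text{pairs of NE in }\mathcal A}\theta^{k_1+k_2}\le N^{O(1)}\max\ \mathbb E\big[e^{-c(|\mathbf d|^2+|\mathbf d'|^2)};\ \mathcal A'\big]. \tag{20}$$

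The maximum is over the rounded parameters. The matrices $\mathbf g,\mathbf h$ are independent with densities $\gamma_{\rho^y},\gamma_{\rho^x}$. The event $\mathcal A'$ is that the pair they encode lies in $\mathcal A$ and has those parameters.

### B. The self-consistency equations

For fixed parameters and fixed $u_1,u_2$ define

$$z_1=\Pi(g_1-u_1e),\qquad z_2=\Pi(g_2-\beta z_1/\alpha_1-u_2e). \tag{21}$$

At the actual payoffs of the encoded pair, $z_l=\alpha_l\xi_l$.

The vectors $z_l$ are $O(1)$-Lipschitz in $\mathbf g$. By Gaussian concentration, all inner products among $z_1,z_2,g_1,g_2,e$ lie within $\epsilon N$ of their means, except with probability $N^{O(1)}e^{-c\epsilon^2N}$. A net of mesh $1/N$ makes this uniform over the bounded range of $u_1,u_2$. The same holds for player $Y$.

By (20) we may therefore assume that these estimates hold and that $|\mathbf d|,|\mathbf d'|\le\epsilon\sqrt N$. Here $\epsilon$ is an arbitrarily small constant. We write $\approx$ for equality up to $O(\epsilon)$ times the natural scale, which is $N$, $\sqrt N$ or $1$. All expectations in this subsection are taken at fixed $u_l,v_l$.

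Let $\Pi_1,\Pi_2$ be the derivatives of $\Pi$ at the two arguments in (21). They are the orthogonal projections onto $P\mathbb R^{S_1}$ and $P\mathbb R^{S_2}$, where $S_l$ is the support of $P^{-1}z_l$. Put $t=\mathbb E\operatorname{tr}\Pi_1\Pi_2$, and define $t'$ likewise for $Y$. Gaussian integration by parts gives

$$\mathbb E\,z_1\cdot g_1=\mathbb E\operatorname{tr}\Pi_1,\qquad \mathbb E\,(z_2\cdot g_1,\ z_2\cdot g_2)=\big(-\beta t/\alpha_1,\ \mathbb E\operatorname{tr}\Pi_2\big)R_y.$$

Comparing with (19), and doing the same for $Y$, we find

$$\mathbb E\operatorname{tr}\Pi_l\approx k_l,\qquad \beta'\approx-\frac{\theta t}{\alpha_1\alpha_2}\,\beta,\qquad \beta\approx-\frac{\theta t'}{\alpha_1'\alpha_2'}\,\beta'.$$

It follows that

$$\Big(1-\frac{tt'}{k_1k_2}\Big)\beta\approx0. \tag{22}$$

We show that the bracket is bounded away from zero. Write $g_2=\rho^yg_1+\varsigma n$, where $n$ is an independent standard Gaussian vector and $\varsigma^2=1-(\rho^y)^2\ge c$. Put

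$$\hat z=\mathbb E[z_2\mid g_1]+\varsigma\,\Pi_1n.$$

The Poincaré inequality in $n$ gives $\mathbb E|z_2-\hat z|^2\le\mathbb E|\Pi_2-\Pi_1|^2$.

Given $g_1$, the coordinate $(P^{-1}\hat z)_i$ with $i\in S_1$ is normal with variance $\varsigma^2((C_{S_1S_1})^{-1})_{ii}\ge\varsigma^2$. The squares of the conditional means have expected sum $O(N)$, and $\mathbb E|S_1|\approx k_1\ge c_0N$. So on average at least $cN$ of these coordinates have bounded mean. Consequently the negative part of $P^{-1}\hat z$ has mean squared norm at least $cN$.

Since $P^{-1}z_2\ge0$, we conclude that

$$cN\le\mathbb E|\Pi_2-\Pi_1|^2=\mathbb E\operatorname{tr}\Pi_1+\mathbb E\operatorname{tr}\Pi_2-2t,$$

with $c$ independent of $\epsilon$. Also $0\le t\le\min_l\mathbb E\operatorname{tr}\Pi_l$. For small $\epsilon$ these bounds give $t^2\le(1-c)k_1k_2$, and the same holds for $t'$.

Hence (22) implies $\beta\approx\beta'\approx0$. Suppose now that the normalized payoffs of the two states differ by at most $\epsilon$. From $\alpha_l^2=|z_l|^2$ and $\rho^x=z_1\cdot z_2/\alpha_1\alpha_2$, and their analogues for $Y$, we obtain

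$$\rho^x\approx F^x_{u_1}(\rho^y),\qquad \rho^y\approx F^y_{v_1}(\rho^x). \tag{23}$$

Regularity gives $\xi_1\cdot e\ge c_0\tau\sqrt N/2$. Therefore $\mathbb E\,z_1\cdot e\ge cN$, and

$$F^x_{u_1}(0)=\frac{|\mathbb Ez_1|^2}{\mathbb E|z_1|^2}\ge c. \tag{24}$$

### C. Uniqueness of the solution

Expansion in Hermite polynomials shows that $F^x_u$ and $F^y_v$ are power series with nonnegative coefficients summing to one. They are not constant, so they map the open unit disc into itself.

By (24), the composition $\Phi=F^x_{u_1}\circ F^y_{v_1}$ has $\Phi(0)\ge c$, so it is not the identity. By the Schwarz lemma it has at most one fixed point in the disc. Such a fixed point is real, since its conjugate is also fixed.

It remains to pass from (23) to (5). Consider any sequence of such functions and overlaps for which the errors in (23) tend to zero. Along a subsequence the overlaps converge to a point $(\bar\rho^x,\bar\rho^y)\in(-1,1)^2$, and the power series converge locally uniformly in the disc. Each limiting series takes a value inside the disc, so it maps the disc into itself.

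Thus $\Phi$ converges locally uniformly to a map which fixes $\bar\rho^x$ and, by (24), is not the identity. By Hurwitz's theorem, $\Phi$ eventually has a fixed point tending to $\bar\rho^x$. Its image under $F^y_{v_1}$ tends to $\bar\rho^y$. So for $\epsilon$ small enough, (5) has exactly one solution in $(-1,1)^2$, and it lies within $\varepsilon$ of the overlaps. This proves Theorem 2, with $\varepsilon'=\epsilon$. $\square$

## V. Discussion of the results for independent sites

We now prove Theorem 3. Here $\Pi(g-ue)=(g-u)_+$ coordinatewise.

### A. The critical support size

We have

$$\frac{H_2(u)}{H(u)}=\frac{\int_0^\infty t^2e^{-ut-t^2/2}\,dt}{\int_0^\infty e^{-ut-t^2/2}\,dt}.$$

This ratio equals $1$ at $u=0$ and tends to $0$ as $u\to\infty$. Its derivative is minus the covariance of $t$ and $t^2$ under the displayed weight, which is strictly negative. So (6) has a unique root, and this root is positive.

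Apply Lemma 1 to states with $k\ge c_0N$, for which $\alpha,\alpha'$ are of order $\sqrt N$. Use the concentration argument of section IV B, the identity $k=\alpha(\xi\cdot g-d)$, and $\mathbb E[g(g-u)_+]=H(u)$. Let $0<\epsilon\le1$. Outside a set of $\Lambda$-mass $N^{O(1)}e^{-c\epsilon^2N}$,

$$\alpha^2\approx NH_2(u),\qquad k\approx NH(u),\qquad \alpha\|\xi\|_1\approx NH_1(u), \tag{25}$$

and likewise for $Y$.

The two equations for $k$ give $u\approx v$. Then $\alpha\alpha'=\theta k$ gives $H_2(u)\approx\theta H(u)$. Hence $u\approx v\approx u_*$ and $k\approx pN$. By (11), the number $\mathcal N_k$ of NE with support size $k\ge c_0N$ satisfies

$$\mathbb E[\mathcal N_k;\ \mathcal E]\le N^{O(1)}\,\theta^{-k}\,e^{-c(k-pN)^2/N}. \tag{26}$$

So w.h.p. the non-critical NE contribute at most $e^{-cN/\ln^2N}$ to $Z_0$. By Theorem 1 the critical NE have total weight $e^{o(N)}$. Each of them has weight $\theta^{pN+o(N)}$, which proves (a). For example, $\kappa=-1/2$ gives $p\approx0.18$ and an entropy $p\ln2\approx0.12$.

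### B. The statistical properties of critical equilibria

Take $c_0<p$. By (a), the uniform measure on critical NE is at most $e^{o(N)}$ times the weighted measure. It therefore inherits every estimate whose failure probability is exponentially small. In the normalization of Theorem 3 we have $q_1=N/\|\xi\|_1^2$ and $\nu^y=v\sqrt{q_1}$, and symmetrically for the other player. The limits of these quantities follow from (25).

The function $F=F^x_{u_*}=F^y_{u_*}$ is convex on $[0,1]$ and satisfies

$$F(0)>0,\qquad F(1)=1,\qquad F'(1)=\frac{H(u_*)}{H_2(u_*)}=\frac1{|\kappa|}>1.$$

It therefore has a unique fixed point $\rho\in(0,1)$, and $(\rho,\rho)$ solves (5) at $u_1=v_1=u_*$. Theorem 2 and the continuity shown in section IV C give the limit of $q_0$.

For $w$, return to (20) and (21). The empirical distribution function of the $N$ rows of $\mathbf g$ is uniformly close to its mean, except with exponentially small probability. Since $\beta\approx0$, only $O(\epsilon N)$ coordinates of $\beta\xi_1$ exceed $\sqrt\epsilon$ in absolute value. Counting the coordinates where both $z_1$ and $z_2$ are positive, and letting $\epsilon\to0$, proves (b).

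Because $\rho>0$, the limit of $w$ exceeds $p^2$. Critical equilibria thus share more strategies than independent choices would, an effect predicted for typical NE in [6]. As $\kappa\to-1$ we recover the zero-sum values $p=1/2$, $q_1=\pi$ and $\nu=0$ of [2].

### C. The entropy near the zero-sum point

Let $\theta\ge1/2$ and $k\ge N/4$. Then the normalized payoffs lie in a fixed interval, and the constant $c$ in (26) can be chosen independently of $\theta$. Only the polynomial prefactor depends on $\theta$. Maximizing the exponent over $k$ gives

$$k\ln\frac1\theta-\frac{c(k-pN)^2}N\le N\Big(p\ln\frac1\theta+\frac1{4c}\ln^2\frac1\theta\Big).$$

By Theorem 1, the NE with $k<N/4$ number at most $N^{O(1)}\theta^{-N/4}$. Equation (6) gives $p=1/2-O(1-\theta)$, so these are negligible when $\theta$ is close to one. Combining this with (a), w.h.p.

$$p\ln\frac1\theta-o(1)\le\frac1N\ln\mathcal N\le p\ln\frac1\theta+\frac1{4c}\ln^2\frac1\theta+o(1).$$

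This proves (c) for $\theta$ near one. For the other values of $\theta$ it follows from $1\le\mathcal N\le4^N$ after enlarging $K$. $\square$

## VI. Summary and outlook

For Gaussian games with $-1<\kappa<0$ we have shown that the weights $|\kappa|^k$ of the Nash equilibria typically sum to $e^{o(N)}$. This holds for every bounded aspect ratio and all well-conditioned row and column correlations of the form (2). At the support sizes which carry the sum, each strategy in use contributes the entropy $\ln(1/|\kappa|)$, whatever these correlations are.

Within this class, correlations between sites do not break replica symmetry for the weighted equilibria of extensive support with given normalized payoffs. For independent sites we obtained the entropy and order parameters at the critical support size in closed form. We also found that the entropy of all equilibria leaves the zero-sum point linearly, with slope $1/2$.

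Several questions remain open. Theorem 2 does not cover the uniform measure on all equilibria, and we have not proved the formula of [6] for the total entropy at a general $\kappa$. The case $\kappa\ge0$ requires a different construction, since the decomposition (3) is then unavailable. Finally, for correlated sites we have not shown that the weighted equilibria all have the same normalized payoffs. It would be interesting to know whether several groups with different payoffs can coexist.

## Appendix A: Regular equilibria

We prove Lemma 2. Choose $\varepsilon_0<c_0/2$ so small that the $M+N$ strategies have at most $\theta^{-c_0N/2}$ subsets of size at most $3\varepsilon_0N$.

**(i)** We have $\Lambda\le O(1)\,k!\,d\omega$. Fix the supports and a set of $\lceil\varepsilon_0N\rceil$ marked strategies whose margins are below $\tau$. There are $e^{O(N)}$ such choices.

Suppose that $j$ marked rows lie in $S$. The spherical measure of the admissible $\xi$ is $k$ times the volume of the sector which they span in the unit ball. Under $P^{-1}$ this sector is mapped into the set of $x\in\mathbb R^S$ with $|x|\le\sqrt L$ and $j$ given coordinates in $[0,\tau/\sqrt N]$. The measure is therefore at most

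$$\frac{e^{O(N)}\tau^j}{\sqrt{N^j\,(k-j)!}}\le\frac{e^{O(N)}\tau^j}{\sqrt{k!}}.$$

Suppose that $j'$ marked rows lie outside $S$. Parametrize $U$ by $u=O(\sqrt N)$ and the coordinates $(PU)_i$ with $i\notin S$, which changes volumes by a factor $e^{O(N)}$. The marked coordinates lie in $[u-\tau,u]$ and the others in a ball of radius $O(\sqrt N)$. The admissible $U$ thus have volume at most $e^{O(N)}\tau^{j'}$.

Multiplying by the same bounds for $Y$, the total $\Lambda$-mass is at most $e^{O(N)}\tau^{\varepsilon_0N}$, with the implicit constant independent of $\tau$. Choose $\tau$ to make this at most $e^{-N}$.

**(ii)** Let two regular NE satisfy $|\xi_1-\xi_2|\le2\delta$. On $\mathcal E$ we have

$$|x_1-x_2|=O(\delta),\qquad |QV_1-QV_2|=O(\delta\sqrt N).$$

For each of the at least $c_0N$ columns $j\in T_1$ we have $v_1-v_2\le(QV_1-QV_2)_j$. Together with the symmetric inequality this gives $|v_1-v_2|=O(\delta)$.

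Consider a strategy used in exactly one of the two NE. Either it is among the at most $2\varepsilon_0N$ strategies with a margin below $\tau$, or its value of $\sqrt Nx_i$ or of $v-(QV)_j$ differs by at least $\tau$ between them. There are $O(\delta^2N/\tau^2)$ strategies of the second kind.

For small $\delta$ the supports therefore differ in at most $3\varepsilon_0N$ places. Since supports determine a NE, the ball contains at most $\theta^{-c_0N/2}$ regular NE. Each has weight at most $\theta^{c_0N}$. The argument for $\eta$ is symmetric. $\square$

## Appendix B: The support of the planted equilibrium

We prove Lemma 3. Choose $\epsilon\in(0,1/2)$ with $\sigma(1+\epsilon)\le1-2\epsilon$. Let $R$ run over the powers of two in $[1,c_1\sqrt N]$, and put $t=\sqrt{2\ln(N/R^2)}$. Taking $c_1$ small makes all these $t$ as large as we wish.

Let $\psi(s)=|(Pf-s\mathbf 1)_+|$. For every admissible $\xi=Px$,

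$$\xi\cdot f-s\|x\|_1\le\sqrt L\,\psi(s). \tag{27}$$

If $\psi(s)>0$, the choice $x\propto(Pf-s\mathbf 1)_+$ shows that the maximum of the left side is at least $\psi(s)/\sqrt L$.

Since $C$ has unit diagonal, $\mathbb E\psi(s)^2=MH_2(s)$. The Poincaré inequality gives $\operatorname{Var}\psi(s)\le L$. By the usual Gaussian tail estimates,

$$\mathbb E\,\psi((1+\epsilon)t)^2\le LR^2(R^2/N)^{2\epsilon},\qquad \mathbb E\,\psi((1-\epsilon)t)^2\ge R^2(N/R^2)^\epsilon.$$

It follows that w.h.p., simultaneously for all $R$,

$$\psi((1+\epsilon)t)\le R,\qquad \psi((1-\epsilon)t)\ge4\sqrt L\,tR. \tag{28}$$

Indeed, by the Markov and Chebyshev inequalities the failure probabilities are $O(\min\{(R^2/N)^{2\epsilon},R^{-2}\})$ and $O(R^{-2}(R^2/N)^\epsilon)$. Both sum to $o(1)$ over $R$. The same estimates hold for $Y$.

We use Gordon's inequality [12] in the following form. Let $\mathsf G,\mathsf g,\mathsf h$ be an independent standard Gaussian matrix and vectors, let $\xi,\tilde\eta$ range over compact sets of unit vectors, and let $\phi$ be continuous. Then for every real $z$,

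$$\mathbb P\Big(\min_{\tilde\eta}\max_\xi\{\xi\cdot\mathsf G\tilde\eta+\phi(\xi)\}<z\Big)\le2\,\mathbb P\Big(\max_\xi\{\xi\cdot\mathsf g+\phi(\xi)\}-\max_{\tilde\eta}\tilde\eta\cdot\mathsf h\le z\Big).$$

Apply it with $z=1$, $\mathsf G=(\Gamma,f)$, $\phi(\xi)=-(1-\epsilon)t\|x\|_1$, and $\tilde\eta=(\sqrt\theta\,\eta,\sigma)$ restricted to $\|y\|_1\le R$.

By (27) and (28), applied to $\mathsf g$ and $\mathsf h$, the first maximum on the right is at least $4tR$. The second is at most $3tR$, unless the last coordinate of $\mathsf h$ exceeds $tR$. The exceptional probabilities again sum to $o(1)$. Hence w.h.p., for every $R$, each solution of (14) with $\|y\|_1\le R$ has $u\ge(1-\epsilon)t$. Likewise $\|x\|_1\le R$ implies $v\ge(1-\epsilon)t$.

Suppose that a solution has $R/2<\max(\|x\|_1,\|y\|_1)\le R$. The zero-sum part cancels in $\xi\cdot U+\eta\cdot V$, so

$$u\|x\|_1+v\|y\|_1=\sigma(\xi\cdot f+\eta\cdot f')\le\sigma(1+\epsilon)t\,(\|x\|_1+\|y\|_1)+2\sqrt L\,R.$$

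This forces $\epsilon t\le4\sqrt L$, which is false for small $c_1$. Since $\|x\|_1\ge1$, every solution must have $\max(\|x\|_1,\|y\|_1)\ge c_1\sqrt N/2$. Finally $\|x\|_1\le\sqrt{L|S|}$ and $\|y\|_1\le\sqrt{L|T|}$, which proves the lemma for $c_0\le c_1^2/4L$. $\square$

## Appendix C: The effect of a single row

We prove Lemma 4. The notation is local to this appendix.

**Reduction to nearly orthogonal directions.** Let $\mu$ be the law of $(\eta,t)$. By the hypotheses it gives mass at most $2e^{-\sqrt N}$ to any ball of radius $\delta$. Put $\beta=N^{1/5}$ and let $z$ maximize

$$I(z)=\int e^{-\beta|\eta-z|^2}d\mu.$$

Since $I(z)\ge I(0)=e^{-\beta}$, the probability measure $\nu=e^{-\beta|\eta-z|^2}\mu/I(z)$ satisfies $\nu\le e^\beta\mu$. The inequality $I(z+y)\le I(z)$ says that $\int e^{2\beta y\cdot(\eta-z)}d\nu\le e^{\beta|y|^2}$. So for every unit vector $y$,

$$\nu\big(|y\cdot(\eta-z)|>N^{-1/20}\big)\le2e^{-N^{1/10}}. \tag{29}$$

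Choose a unit vector $e_0$ with $z\in\mathbb Re_0$. Write $\eta=ae_0+bv$, where $b\ge0$ and $v\perp e_0$ is a unit vector. Let $\mathcal K$ be the set where $|a-z\cdot e_0|\le N^{-1/20}$ and $b\ge\delta/2$. If $b<\delta/2$, then $\eta$ is within $\delta$ of $\pm e_0$. Hence $\nu(\mathcal K)\ge1/2$.

Write $X=se_0+X^\perp$ and $\tau=(t-as)/b$. Given $X\cdot\eta=t$, the variable $s$ has density $\gamma(s)\,\gamma(\tau)/(b\gamma(t))$. Given also $s$, the vector $X^\perp$ is a standard Gaussian conditioned on $X^\perp\cdot v=\tau$.

Fix $|s|\le\ln N$. On $\mathcal K$ we have $\tau=O(\ln N)$ and $\gamma(\tau)/(b\gamma(t))=e^{O(\ln^2N)}$. Let $\nu_s$ be $\nu$ restricted to $\mathcal K$, reweighted by this factor and normalized. For almost every $s$, the mixture over $\nu_s$ of the conditioned laws of $X^\perp$ has density

$$\varphi(X^\perp)=\int\psi\,dm_X$$

with respect to the Gaussian measure. Here $\psi$ vanishes outside $\mathcal K$ and $0\le\psi\le e^{2\beta}$.

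Define $\varphi'\le\varphi$ in the same way from $m'_X$. From now on $\mathbb E$ is the Gaussian average over $X^\perp$. By Markov's inequality we may assume that $s$ satisfies

$$\mathbb E(\varphi-\varphi')\le e^{-\sqrt N/3}. \tag{30}$$

The excluded values of $s$ have superpolynomially small probability. Since $e^{-2\beta}/2\ge e^{-N^{1/4}}$ for large $N$, it suffices to show that $\mathbb P(\varphi'<1/2)=O(N^{-r})$ for every $r$.

**Polynomial approximation.** Let $h_\ell$ be the orthonormal Hermite polynomials, which satisfy $|h_\ell(\tau)|\le(1+|\tau|)^\ell$. Put

$$\varphi_\ell=\int h_\ell(\tau)\,h_\ell(X^\perp\cdot v)\,d\nu_s.$$

These polynomials are mutually orthogonal, $\varphi_0=1$, and

$$\mathbb E\varphi\varphi_\ell=\mathbb E\varphi_\ell^2=\iint h_\ell(\tau)h_\ell(\tau')\,(v\cdot v')^\ell\,d\nu_s\,d\nu_s. \tag{31}$$

For $|v\cdot v'|<1$, the sum of the integrands over all $\ell$ is Mehler's kernel $\mathcal M$ [13]. It satisfies $0\le\mathcal M\le e^{\tau^2/2}(1-(v\cdot v')^2)^{-1/2}$.

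Since $v\cdot v'=v'\cdot(\eta-z)/b$, inequality (29) shows that $|v\cdot v'|=O(N^{-1/20})$ outside a set of pairs of mass $e^{-N^{1/11}}$. Outside this set the integrand in (31) is at most $N^{-\ell/25}$ in absolute value, for all $\ell$. Fix $\ell_0$ and let $\bar\varphi=\sum_{\ell\le\ell_0}\varphi_\ell$. Then

$$\mathbb E(\bar\varphi-1)^2=O(N^{-1/25}). \tag{32}$$

Now write $\varphi'^2$ as a double integral, and call a pair *close* if $|v\cdot v'|\ge1-\delta^2/8$. On $\mathcal K$ the coefficients $a,b$ vary by $o(1)$. The partners close to a given point therefore lie in two balls of radius $\delta$. So close pairs contribute at most $2e^{2\beta-\sqrt N}$ to $\mathbb E\varphi'^2$.

The other pairs contribute at most the integral of $\mathcal M$ over them. To justify this, split them into countably many disjoint product sets, and let $\varphi^{(1)},\varphi^{(2)}$ be the parts of $\varphi$ belonging to the two factors of one such set. Let $T_q$ be the Ornstein–Uhlenbeck operator with correlation $q<1$. Then $\mathbb E[\varphi^{(1)}T_q\varphi^{(2)}]$ is the integral of Mehler's kernel at correlation $q\,v\cdot v'$. Let $q\to1$ along a sequence for which $T_q\varphi^{(2)}\to\varphi^{(2)}$ almost everywhere, and use Fatou's lemma and bounded convergence.

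For pairs which are not close, $\mathcal M=e^{O(\ln^2N)}$ at most, so the exceptional set of mass $e^{-N^{1/11}}$ is negligible. Comparing with (31), we get

$$\mathbb E\varphi'^2\le\mathbb E\bar\varphi^2+O(N^{-\ell_0/25}).$$

Moreover $\mathbb E\varphi\bar\varphi^2\le N^{O(1)}$, because $|\bar\varphi|\le N^{O(1)}(1+|X^\perp|)^{\ell_0}$. By (30) and Cauchy–Schwarz, $\mathbb E(\varphi-\varphi')\bar\varphi$ is superpolynomially small. Therefore

$$\mathbb E(\varphi'-\bar\varphi)^2=\mathbb E\varphi'^2-\mathbb E\bar\varphi^2+2\,\mathbb E(\varphi-\varphi')\bar\varphi=O(N^{-\ell_0/25}).$$

By hypercontractivity [13], each $L^n$ norm of a Gaussian polynomial of fixed degree is at most a constant times its $L^2$ norm. So (32) shows that $\mathbb P(|\bar\varphi-1|>1/4)$ is superpolynomially small. Chebyshev's inequality now gives $\mathbb P(\varphi'<1/2)=O(N^{-\ell_0/25})$. Since $\ell_0$ is arbitrary, the lemma follows. $\square$

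## References

[1] B. von Stengel, Computing equilibria for two-person games, in *Handbook of Game Theory*, Vol. 3 (North-Holland, 2002).

[2] J. Berg and A. Engel, Phys. Rev. Lett. **81**, 4999 (1998).

[3] J. Berg and M. Weigt, Europhys. Lett. **48**, 129 (1999).

[4] A. McLennan and J. Berg, Games Econ. Behav. **51**, 264 (2005).

[5] R. Cosson and L. Massoulié, arXiv:2601.07759; H. Zhou, arXiv:2611.38719.

[6] J. Berg, Statistical mechanics of random two-player games, arXiv:cond-mat/9910357.

[7] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, arXiv:2212.01837; V. Ros, F. Roy, G. Biroli and G. Bunin, arXiv:2304.05284.

[8] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. 49th IEEE FOCS (2008).

[9] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[10] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011); C. Xu, Ann. Probab. **49**, 2399 (2021); S. Nakajima and N. Sun, Sharp threshold sequence and universality for Ising perceptron models, Proc. ACM–SIAM SODA (2023).

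[11] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[12] Y. Gordon, Lecture Notes in Math. **1317**, 84 (1988). For the form used here see C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. 28th COLT (2015).

[13] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
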